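# Approximating the Closest Concave Game of Fixed Degree and Action Dimension in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recognizing concave polynomial games is NP-hard. Leon, Sakos, Sim and Varvitsiotis therefore proposed to project a given game onto the games with a sum-of-squares certificate of level $\ell$. We study how well the projection onto *all* concave games of the same degree can be computed. Fix the degree and the players' action polytope, let the number $n$ of players be arbitrary, and measure payoffs in $L^2$. We give lower and upper hierarchies for the distance from a game $\mathscr G$ to the concave games, and prove that they come within $\varepsilon\|\mathscr G\|$ of each other at a level independent of $n$. This level is not explicit. For every fixed $\varepsilon$, it yields a polynomial-time algorithm that returns a certified concave game that is closest up to $\varepsilon\|\mathscr G\|$. The same holds for the $L^2$ projection onto the nonnegative polynomials of fixed degree on the cube. In contrast, the sum-of-squares projection needs level $\Omega(n^{1/6})$ to reach a certain constant accuracy in degree six, and approximating the closest *monotone* cubic game with actions in $[-1,1]$ is NP-hard. For actions in $[0,1]$ and the maximum-coefficient norm, we obtain error $O(1/\ell)$ for concave games of any fixed degree and for monotone cubic games.

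## 1 Introduction

In a continuous game, each of $n$ players picks an action $x_i$ from a convex set and receives a payoff $u_i(x_1,\dots,x_n)$. Such a game need not have a Nash equilibrium. Rosen [23] showed that one exists if the action sets are compact and the game is *concave*, meaning that each payoff is concave in its owner's action. The strict form of a stronger property, *monotonicity*, also makes the equilibrium unique.

A model that was estimated from data, or derived from a game with imperfect recall, may have neither property. Leon, Sakos, Sim and Varvitsiotis [17], building on [1, 2], proved that both properties are NP-hard to recognize for polynomial payoffs. They introduced the $\ell$-SOS-concave and $\ell$-SOS-monotone games, which carry a sum-of-squares (SOS) certificate of level $\ell$. The closest such game to a given one solves a semidefinite program (SDP), and the union of all levels is dense among the concave, respectively monotone, games.

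Density does not say which level is needed, and the SDP has size $n^{\Theta(\ell)}$. The approach is efficient only if the level can be chosen without reference to $n$. This leaves the following question.

> *Can the closest concave or monotone game be approximated in polynomial time?*

**Techniques and contributions.** We fix the degree and the action set, and use the mean-square norm of the payoffs. Exact recognition is NP-hard in this setting too (Remark 4.3).

A small example shows the difficulty. Let $u=-x_0^2\,(\lambda+n^{-1/2}\sum_{j=1}^n x_j)$ with actions in $[-1,1]$ and a large constant $\lambda$. Concavity in $x_0$ fails only on a tiny fraction of the profiles. The usual repair subtracts a multiple of $x_0^2$, and here it costs order $\sqrt n$. Deleting the sum costs only $O(1)$. A good repair must therefore find the statistics of the opponents' play that matter to the payoff.

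We extract a bounded number of such statistics, called *aggregates*, by repeated singular value computations. We then search for a payoff that is concave for all real values of the aggregates. This looks much too restrictive, because the aggregates are bounded and may depend on each other. We show that it loses almost nothing. After a degree-preserving change of variables, the relevant aggregates behave like independent Gaussians. Conditioning on them preserves both the degree and concavity. Since a Gaussian has full support, concavity at typical profiles turns into concavity everywhere. The decomposition adapts an idea of De and Servedio [7].

Our results are as follows.

- For fixed degree and action polytope, an SDP lower bound and an upper bound built from aggregates come within $\varepsilon\|\mathscr G\|$ of each other at a level independent of $n$. Moreover, a payoff that is far from concave violates concavity on a constant fraction of the profiles (Theorem 3.2).
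- In the same setting, for fixed $\varepsilon$, a concave game that is closest up to $\varepsilon\|\mathscr G\|$ can be computed in polynomial time. It has a certificate whose degree is independent of $n$ (Theorem 3.3). These results extend to nonnegative polynomials on the cube (Corollary 5.1).
- The projection onto $\ell$-SOS-concave games has no such guarantee. In degree six it needs $\ell=\Omega(n^{1/6})$ (Theorem 4.1).
- Unless $\mathrm P=\mathrm{NP}$, there is no such approximation scheme for monotone cubic games with actions in $[-1,1]$, or for concave cubic games with unbounded action dimension (Theorem 4.2).
- In the coefficient norm of [17], with actions in $[0,1]$, a different SDP has error $O(1/\ell)$ for concave games of fixed degree and for monotone cubic games (Theorem 5.2).

Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Preliminaries

### 2.1 Polynomial Games

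Fix a full-dimensional rational polytope $K\subset\mathbb R^k$ and an integer $d\ge2$. A game $\mathscr G=(u_1,\dots,u_n)$ has $n\ge2$ players with action set $K$ and polynomial payoffs of degree at most $d$. For instance, $K$ may be a product of simplices in reduced coordinates, as for behavioral strategies.

Let $\mu$ be the uniform probability measure on $K$. Expectations are over independent actions with law $\mu$. We put
$$\langle p,q\rangle=\mathbb E[pq],\qquad \|p\|^2=\mathbb E[p^2],\qquad \|\mathscr G\|^2=\sum_i\|u_i\|^2 .$$
The norm used in [17] is the largest absolute value of a monomial coefficient, which we denote by $\|\mathscr G\|_\infty$. Distances are in $\|\cdot\|$ unless stated otherwise. The letter $C$ denotes constants that depend on neither $n$ nor $\ell$.

### 2.2 Concave, Monotone & SOS-Concave Games

A game is *concave* if $\nabla^2_{x_i}u_i\preceq0$ on $K^n$ for all $i$. It is *monotone* if $\mathbf{SJ}\preceq0$ on $K^n$, where $\mathbf{SJ}$ is the symmetric part of the Jacobian of $(\nabla_{x_1}u_1,\dots,\nabla_{x_n}u_n)$.

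We need $\ell$-SOS-concavity [17] only for $K=[-1,1]$, with the constraints $1-x_j^2\ge0$. In that case it implies that, for each $i$,
$$-\partial_i^2u_i=\sigma_0+\sum_j(1-x_j^2)\,\sigma_j \tag{1}$$
with sums of squares $\sigma_0,\sigma_j$ of degree at most $2\ell$.

### 2.3 Orthogonal Polynomials

Let $\phi_0=1,\phi_1,\dots$ be orthonormal polynomials for $\mu$, obtained by Gram–Schmidt in order of degree, and write $|a|=\deg\phi_a$. The products $\phi_\alpha(x)=\prod_j\phi_{\alpha_j}(x_j)$ are orthonormal and have degree $|\alpha|=\sum_j|\alpha_j|$.

Let $V_w$ be the span of the $\phi_\alpha$ with $|\alpha|=w$, and let $\pi_w$ be the orthogonal projection onto $V_w$. For $p=\sum_\alpha\hat p(\alpha)\phi_\alpha$, the *influence* of player $j$ is
$$\mathrm{Inf}_j(p)=\sum_{\alpha:\,\alpha_j\ne0}\hat p(\alpha)^2 .$$
Note that $\sum_j\mathrm{Inf}_j(p)\le\deg(p)\,\|p\|^2$.

## 3 Approximating the Closest Concave Game

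Concavity constrains each payoff separately, so we treat one player at a time. Write $u$ for that player's payoff, $x_0$ for their action, and $x$ for the opponents' actions. Set $\mathsf Hu=-\nabla^2_{x_0}u$ and
$$\operatorname{dist}(u)=\min\{\|u-g\| : \deg g\le d,\ \mathsf Hg\succeq0\text{ on }K^n\}.$$

### 3.1 Lower Bounds from Semidefinite Programs

We use the matrix version of Lasserre's outer approximation of the nonnegative polynomials [14]:
$$\mathrm{LB}_\ell(u)=\min\big\{\|u-g\| : \deg g\le d,\ \ \mathbb E[h^{\mathsf T}(\mathsf Hg)h]\ge0\ \text{ for all } h\in\mathbb R[x_0,x]^k,\ \deg h\le\ell\big\}. \tag{2}$$
The constraint is one linear matrix inequality of size $n^{O(\ell)}$. Every concave $g$ satisfies it, so $\mathrm{LB}_\ell(u)\le\operatorname{dist}(u)$.

### 3.2 Upper Bounds from Aggregates

From now on, $V_w$ consists of polynomials in the opponents' actions only. An *atom* of weight $1$ is an element of $V_1$ of norm at most $1$ that depends on a single opponent. An atom of weight $w\ge2$ is a polynomial $\pi_w(pp')$, where $p\in V_v$ and $p'\in V_{w-v}$ have norm at most $1$ and $1\le v<w$. For $q\in V_w$ define
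$$\|q\|_\times=\max\{\langle q,e\rangle : e\text{ is an atom of weight }w\}.$$

**Definition 3.1 (Aggregates of level $\ell$).** For $q\in V_w$ with $w\ge1$, the procedure $\mathrm{Expand}(q)$ records $q$ as an aggregate of weight $w$. It then does the following for $i=1,\dots,\ell$.

1. Let $\rho_i$ be the component of $q$ orthogonal to $e_1,\dots,e_{i-1}$. Choose any atom $e_i$ of weight $w$ with $\langle\rho_i,e_i\rangle\ge\frac12\|\rho_i\|_\times$.
2. If $w=1$, record the opponent on whom $e_i$ depends (any opponent if $e_i=0$).
3. If $w\ge2$ and $e_i=\pi_w(pp')$, call $\mathrm{Expand}$ on $p$, on $p'$, and on $\pi_1(pp'),\dots,\pi_{w-1}(pp')$.

Write $u=\sum_a\phi_a(x_0)f_a(x)$, where $\deg f_a\le d-|a|$. Call $\mathrm{Expand}$ on $\pi_wf_a$ for all $a$ and $1\le w\le d-|a|$. Let $q=(q_1,\dots,q_s)$ be the recorded aggregates and $J$ the set of recorded opponents.

The recursion has depth at most $d$, so $s+|J|\le C\ell^d$. Consider polynomials $P(x_0,x_J,z)$ with $z\in\mathbb R^s$. Their *weighted degree* counts $z_i$ with the weight of $q_i$, and every other variable with weight $1$. Define
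$$\mathrm{UB}_\ell(u)=\inf\big\{\|u-P(x_0,x_J,q(x))\| : P\text{ has weighted degree}\le d,\ \ \mathsf HP\succeq0\text{ on }K\times K^J\times\mathbb R^s\big\}. \tag{3}$$
For feasible $P$, the payoff $P(x_0,x_J,q(x))$ has degree at most $d$ and is concave in $x_0$. Hence $\operatorname{dist}(u)\le\mathrm{UB}_\ell(u)$. The number of unknowns in (3) is bounded independently of $n$.

### 3.3 Convergence Independent of the Number of Players

**Theorem 3.2.** *For every $K$, $d$ and $\varepsilon>0$ there are $\ell_0\in\mathbb N$ and $\delta>0$ such that the following hold for every $n$ and every payoff $u$ of degree at most $d$.*

1. *For all $\ell\ge\ell_0$ and all choices of atoms,*
$$\mathrm{LB}_\ell(u)\le\operatorname{dist}(u)\le\mathrm{UB}_\ell(u)\le\mathrm{LB}_\ell(u)+\varepsilon\|u\|.$$
2. *If $\operatorname{dist}(u)>\varepsilon\|u\|$, then $\mathsf Hu\not\succeq0$ with probability at least $\delta$ at a uniformly random profile.*

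By Statement 1, every $g$ that is feasible in (2) at level $\ell_0$ lies within $\varepsilon\|g\|$ of a concave payoff. So a spectrahedron of polynomial size approximates the concave cone to any fixed accuracy. By Statement 2, checking the Hessian at $O(1/\delta)$ random profiles distinguishes, with high probability, concave payoffs from those that are $\varepsilon\|u\|$-far from concave.

Our proof gives no explicit value of $\ell_0$. An algorithm does not need one, because it can raise $\ell$ until the two bounds are close.

**Theorem 3.3.** *Fix $K$ and $d$. There is a deterministic algorithm that, given a rational $\varepsilon>0$ and a game $\mathscr G$ with rational coefficients, returns a concave game $\mathscr G'$ of degree at most $d$, with real algebraic coefficients, such that*
$$\|\mathscr G-\mathscr G'\|\le\min\{\|\mathscr G-\mathscr G''\| : \mathscr G''\text{ concave of degree}\le d\}+\varepsilon\|\mathscr G\|.$$
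*For fixed $\varepsilon$, its running time is polynomial in the size of $\mathscr G$.*

*Moreover, for each payoff $u'$ of $\mathscr G'$, the form $F=y^{\mathsf T}(\mathsf Hu')y$ satisfies an identity*
$$\sigma F=F^{2m}+\tau$$
*whose degree is bounded in terms of $K,d,\varepsilon$. Here $\sigma$ and $\tau$ are combinations, with SOS coefficients, of products of the facet inequalities of $K^n$.*

## 4 Limits of SOS-Concave & Monotone Approximation

The certificate in Theorem 3.3 has a denominator $\sigma$, whereas (1) has none. The next result shows that certificates of the form (1) do not suffice.

**Theorem 4.1.** *Let $K=[-1,1]$. There is $c>0$ with the following property. For all large $n$, some nonzero concave $n$-player game $\mathscr G$ of degree $6$ has distance at least $c\|\mathscr G\|$ from every $\ell$-SOS-concave game of degree at most $6$, for all $\ell\le cn^{1/6}$.*

Concavity is a condition on matrices of fixed size $k$, while monotonicity involves a matrix of size $nk$. The two properties behave alike in the results of [17]. For approximation they differ.

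**Theorem 4.2.** *There is $c>0$ for which the following problems are NP-hard.*

1. *Given a concave cubic game $\mathscr G$ with $K=[-1,1]$, distinguish the case that $\mathscr G$ is monotone from the case that it has distance at least $c\|\mathscr G\|$ from all monotone games of degree at most $3$. The same holds with $\|\cdot\|_\infty$ in place of $\|\cdot\|$.*
2. *Given a two-player zero-sum cubic game $\mathscr G$ on $[-1,1]^{m_1}\times[-1,1]^{m_2}$, with $m_1,m_2$ part of the input, distinguish the case that $\mathscr G$ is concave from the case that it has distance at least $c\|\mathscr G\|$ from all concave games of degree at most $3$.*

The proof uses the gap version of Max-Cut [3, 22]. There is $\delta_0>0$ such that, given a simple graph $(V,E)$ of bounded degree without isolated vertices and a number $\theta\in[0,|E|]$, it is NP-hard to distinguish
$$\mathrm{maxcut}\le\theta\qquad\text{from}\qquad\mathrm{maxcut}\ge\theta+\delta_0|E| . \tag{4}$$

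**Remark 4.3.** The $L^2$ norm in Theorem 3.3 cannot be replaced by the uniform norm of the payoffs, unless $\mathrm P=\mathrm{NP}$. Take $K=[-1,1]$ and
$$u=\frac{x_0^2}{|E|}\Big(\sum_{ij\in E}\frac{1-x_ix_j}{2}-\theta\Big).$$
Then $|u|\le1$, and $u$ is concave in the first case of (4). In the second case, fix $x$ at a maximum cut. Every concave function of $x_0$ then differs from $u$ by at least $\delta_0/2$ at one of the points $-1,0,1$. In particular, exact recognition is NP-hard for $k=1$ and $d=4$.

## 5 Modifications for Other Constraints and for the Coefficient Norm

The proof of Theorem 3.2 applies to other pointwise matrix inequalities of fixed size.

**Corollary 5.1.** *For fixed $d$ and the uniform measure, Theorem 3.2 and the approximation scheme of Theorem 3.3 also hold for the following cones.*

1. *The polynomials of degree at most $d$ that are nonnegative on $[-1,1]^n$, and likewise on $\{-1,1\}^n$.*
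2. *The games with a fixed number of players and fixed $K$ that depend on a parameter $x\in[-1,1]^n$, have total degree at most $d$ in the actions and $x$, and are monotone for every $x$.*

Thus a polynomial of fixed degree that is nonnegative on nearly all of the cube is close to a nonnegative polynomial of the same degree, uniformly in the dimension.

For the coefficient norm and actions in $[0,1]^k$, a simpler argument gives an explicit rate. It imposes the constraint only at sparse profiles.

**Theorem 5.2.** *Consider either the concave games with $K=[0,1]^k$ and fixed $k,d$, or the monotone games with $K=[0,1]$ and $d=3$. For every $\ell\ge1$ and every game $\mathscr G$ there is an SDP of size $n^{O(\ell^2)}$ whose optimal solution yields a game $\mathscr G'$ in the class with*
$$\|\mathscr G-\mathscr G'\|_\infty\le\min_{\mathscr G''\text{ in the class}}\|\mathscr G-\mathscr G''\|_\infty+\frac C\ell\,\|\mathscr G\|_\infty .$$

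This is consistent with Theorem 4.2. Passing from $[-1,1]$ to $[0,1]$ can change the coefficient norm by a factor that grows with $n$.

## 6 Discussion

For fixed degree and action set, the hardness of recognizing concave games does not extend to their approximate $L^2$ projection. A bounded number of aggregates per player suffices to find and certify a nearly optimal repair. For monotone cubic games on $[-1,1]^n$, the hardness does extend.

Theorem 3.3 has three limitations. The level $\ell_0$ comes from a compactness argument and may be very large. The repair need not preserve a zero-sum structure or a prescribed set of monomials. Finally, closeness in $L^2$ does not imply that the equilibria of the repaired game are approximate equilibria of the original one.

It would be useful to have explicit bounds on $\ell_0$. We also do not know whether the monotone case of Theorem 5.2 extends beyond degree three.

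## A Additional Related Work

**Approximating nonnegative polynomials.** In fixed degree at least four and many variables, sums of squares form a small part of the nonnegative cone [5]. Nonnegative polynomials can be approximated by sums of squares of larger degree [15], and squaring a low-degree approximation gives nonnegative approximants in Gaussian space [16]. Neither method stays within a prescribed degree. Recent convergence rates for SOS hierarchies on the cube, including rates that are optimal in the level, have constants that depend on the dimension [9, 25]. Lasserre [14] proved that the outer hierarchy converges for each fixed $n$. We know of no earlier proof that its convergence in $L^2$ is uniform in $n$, and of no earlier approximation scheme for the $L^2$ projection. The SOS classes of [17] are applied to equilibrium computation in [26].

**Structure of low-degree polynomials.** De and Servedio [7] decompose Gaussian polynomials into boundedly many nearly Gaussian pieces, for the purpose of approximate counting. Kane [13] gives a related decomposition, and Herry, Malicet and Poly [11] study the limit laws of polynomials in independent variables. Lemmas B.2 and B.3 adapt the approach of [7] to product measures graded by total degree, using the invariance principle of [19]. The new step is the use of this structure to enforce a constraint at every point without raising the degree (Lemma B.4 and Proposition B.5). The rounding in Theorem 5.2 follows the idea of the approximation scheme for minimization over the simplex [8].

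## B Omitted Proofs

### B.1 Proof of Theorem 3.2

We use only that $\mu$ has compact support $K$, and that $\mathsf H$ is a fixed linear map acting on the variable $x_0$ alone. We rely on two known results.

**Fact 1 (Hypercontractivity; [19, §3], [21, Ch. 10]).** Let $(Z_{j,a})_{1\le|a|\le D}$ be independent families, one for each $j$. Suppose each family is either $(\phi_a(x_j))_a$ or a family of independent standard Gaussians. Then every $p=\sum_{|\alpha|\le D}c_\alpha\prod_{j:\alpha_j\ne0}Z_{j,\alpha_j}$ satisfies $\|p\|_{L^r}\le C\|p\|_{L^2}$, where $C$ depends only on $\mu$, $D$ and $r<\infty$.

**Fact 2 (Nualart–Peccati and Peccati–Tudor; [20, Thms. 5.2.7 and 6.2.3]).** Let $F_t$ be centered multilinear polynomials of bounded degree in independent standard Gaussians, with variance tending to $1$. For $1\le m'<m$, flatten the symmetric coefficient tensor of the degree-$m$ part of $F_t$ into a matrix $M$ with $m'$ row indices and $m-m'$ column indices. If $\|M^{\mathsf T}M\|_F\to0$ for all such $m',m$, then $F_t$ converges in law to $N(0,1)$.

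By Fact 1, all atoms and all arguments of recursive calls of $\mathrm{Expand}$ have norm at most $C$. In particular, $\|q\|_\times\le C\|q\|$.

**Lemma B.1.** *For $q\in V_w$ with $1\le w\le d$, and every $j$, we have $\mathrm{Inf}_j(q)\le C\|q\|_\times^2$.*

*Proof.* For $w=1$ this follows from the definition. Let $w\ge2$. The part of $q$ that involves $x_j$ is $\sum_{a\ne0}\phi_a(x_j)h_a$, where $h_a\in V_{w-|a|}$ does not depend on $x_j$. Thus $\mathrm{Inf}_j(q)=\sum_a\|h_a\|^2$.

If $|a|<w$, then $\|h_a\|^2=\langle q,\phi_a(x_j)h_a\rangle\le\|q\|_\times\|h_a\|$. If $|a|=w$, then $h_a=\langle q,\phi_a(x_j)\rangle$. Modulo lower degrees, $\phi_a(x_j)$ is a fixed finite sum of products of elements of $V_1$ and $V_{w-1}$ in the variable $x_j$. Hence $|h_a|\le C\|q\|_\times$. ∎

**The limit space.** We consider sequences indexed by $t\in\mathbb N$, with an arbitrary number $n_t$ of players. Fix a nonprincipal ultrafilter on $\mathbb N$. The symbol $\lim$ denotes the limit along it, and "for most $t$" means on a set that belongs to it.

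Let $\mathcal V_w$ be the space of norm-bounded sequences $p_t\in V_w$, modulo those with $\lim\|p_t\|=0$. With the inner product $\lim\langle p_t,p'_t\rangle$, it is an ultraproduct of Hilbert spaces and hence a Hilbert space. Put $\mathcal V_{\le w}=\mathcal V_0\oplus\dots\oplus\mathcal V_w$. By Fact 1, multiplication $\mathcal V_{\le v}\times\mathcal V_{\le w}\to\mathcal V_{\le v+w}$ is bounded. Substitution into a fixed polynomial is therefore continuous.

We use three notions.

- An element $q\in\mathcal V_w$ with $1\le w\le d$ is *diffuse* of weight $w$ if $\|q\|_\times:=\lim\|q_t\|_\times$ is zero. These elements form a closed subspace of $\mathcal V_w$.
- A *block* is a sequence $(x_{j_t})_t$ of single opponents' actions. Two blocks are identified if their indices agree for most $t$.
- A *frame* $\xi$ consists of $r$ distinct blocks and $s$ orthonormal diffuse elements, for some finite $r$ and $s$. Its *law* is $\nu=\mu^{\otimes r}\otimes N(0,I_s)$.

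Two frames can be merged. Take the union of their blocks, and in each weight extend the diffuse elements of the first frame to an orthonormal basis of the span of both. A polynomial in either frame is a polynomial in the merged frame, with no larger weighted degree.

**Lemma B.2.** *For every frame $\xi$ with law $\nu$ and every polynomial $R$, we have $\lim\mathbb E\,R(\xi_t)=\int R\,d\nu$.*

*Proof.* By Lemma B.1, the largest influence on a diffuse element tends to zero. Averaging such an element over the $r$ blocks of the frame therefore does not change it in $\mathcal V_w$, and makes it independent of those blocks. It remains to show that every unit linear combination $F$ of the diffuse elements has the moments of $N(0,1)$.

Choose an ordinary subsequence along which all moments of $F_t$, and the $\times$-norms of the diffuse elements, converge to their ultrafilter limits. Each moment is bounded by Fact 1, so it suffices to prove convergence in law along this subsequence.

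*Passing to Gaussians.* Replace the families $(\phi_a(x_j))_a$ by independent standard Gaussians, one $j$ at a time. At step $j$ the polynomial is $A+B$, where $A$ does not involve family $j$, $B$ is linear in it, and $\mathbb EB^2=\mathrm{Inf}_j(F_t)$. Given the other families, the replacement preserves the first two moments of $B$. By Taylor's formula and Fact 1, the expectation of a fixed test function with bounded third derivative changes by $O(\mathrm{Inf}_j(F_t)^{3/2})$. The sum over $j$ is $O(\max_j\mathrm{Inf}_j(F_t)^{1/2})$, which tends to zero.

*Bounding the flattenings.* We verify the hypothesis of Fact 2 for the resulting Gaussian polynomial. Since $\|M^{\mathsf T}M\|_F\le\|M\|_{\rm op}\|M\|_F$, it suffices to prove $\|M\|_{\rm op}\le C\|q\|_\times$ for the flattenings that come from a single $q\in V_w$.

Up to a bounded factor and repeated rows and columns, $M$ is indexed by multi-indices $\beta,\gamma$ whose supports have sizes $m'$ and $m-m'$. Its entry is $\hat q(\beta+\gamma)$ if the supports are disjoint, and $0$ otherwise. It is a direct sum over $v=|\beta|\in\{1,\dots,w-1\}$. Take unit vectors $p\in V_v$ and $p'\in V_{w-v}$ that involve only such $\beta$ and $\gamma$. Then
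$$\langle q,pp'\rangle=\hat p^{\mathsf T}M\hat p'+\sum_{\beta,\gamma\text{ overlapping}}\ \sum_{|\alpha|=w}\hat q(\alpha)\,\hat p(\beta)\,\hat p'(\gamma)\;\mathbb E[\phi_\alpha\phi_\beta\phi_\gamma].$$

The last expectation is bounded, and it vanishes unless $|\alpha_j|\le|\beta_j|+|\gamma_j|$ for all $j$. Because $|\alpha|=|\beta|+|\gamma|$, these inequalities must all be equalities. So each pair $(\beta,\gamma)$ occurs with boundedly many $\alpha$, each $\alpha$ occurs with boundedly many pairs, and $\beta_j\ne0$ forces $\alpha_j\ne0$. By Cauchy–Schwarz, the terms that overlap at $j$ have total absolute value at most
$$C\big(\mathrm{Inf}_j(q)\,\mathrm{Inf}_j(p)\,\mathrm{Inf}_j(p')\big)^{1/2}.$$
By Lemma B.1, the sum over $j$ is at most $C\|q\|_\times$. Since also $|\langle q,pp'\rangle|\le\|q\|_\times$, we obtain $\|M\|_{\rm op}\le C\|q\|_\times$. ∎

Now run $\mathrm{Expand}$ with $\ell_t\to\infty$ rounds on finitely many bounded sequences of inputs. Each recorded item has an address, which lists the input, the round numbers and the branches that lead to it. An address that occurs for most $t$ defines a block or an element of some $\mathcal V_w$. We call these *recorded*.

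Let $\mathcal R_w\subset\mathcal V_{\le w}$ be the closure of the polynomials of weighted degree at most $w$ in recorded blocks and recorded elements. Call a frame *reachable* if its blocks are recorded and each of its diffuse elements of weight $w$ lies in $\mathcal R_w$. Let $\mathcal A_w$ be the closure of
$$\{R(\xi) : \xi\text{ reachable},\ R\text{ of weighted degree}\le w\}.$$
Merging preserves reachability. Hence $\mathcal A_w$ is a subspace and $\mathcal A_v\mathcal A_w\subset\mathcal A_{v+w}$.

**Lemma B.3.** *Every recorded element $q$ of weight $w$ lies in $\mathcal A_w$.*

*Proof.* We use induction on $w$. Let $e_i,\rho_i\in\mathcal V_w$ be given by the atoms and residuals of $\mathrm{Expand}(q_t)$.

First, every $e_i$ lies in $\mathcal A_w\cap\mathcal R_w$. For $w=1$, it is an affine function of a recorded block. For $w\ge2$,
$$e_i=pp'-\sum_{v<w}\pi_v(pp').$$
The term with $v=0$ is a constant. The elements $p$, $p'$ and the other $\pi_v(pp')$ are recorded and have smaller weight, so the induction hypothesis applies.

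Next, suppose $\|\rho_i\|_\times>0$ for all $i<I$. For each $t$, the distance from $e_{i,t}$ to the span of the earlier atoms is at least $\langle\rho_{i,t},e_{i,t}\rangle/\|\rho_{i,t}\|$. For $i<I$ this has a positive limit. So the Gram matrix of $e_1,\dots,e_{I-1}$ is nonsingular, the projection coefficients have finite limits, and
$$q-\rho_I\in\operatorname{span}(e_1,\dots,e_{I-1})\subset\mathcal A_w\cap\mathcal R_w .$$

If some $\rho_I$ is diffuse, let $\rho$ be the first such residual. Otherwise, the last display holds for all $I$. The projections are nested, so for $i<i'$ we have
$$\|\rho_i-\rho_{i'}\|^2=\|\rho_i\|^2-\|\rho_{i'}\|^2,\qquad \|\rho_i\|_\times^2\le C\big(\|\rho_i\|^2-\|\rho_{i+1}\|^2\big).$$
The inequality holds because subtracting a suitable multiple of $e_i$ from $\rho_i$ already reduces its squared norm by $\langle\rho_i,e_i\rangle^2/\|e_i\|^2$. Hence $\rho_i$ converges to a diffuse element $\rho$.

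In both cases $\rho$ is diffuse and $q-\rho\in\mathcal A_w\cap\mathcal R_w$. As $q\in\mathcal R_w$, we get $\rho\in\mathcal R_w$. So either $\rho=0$, or $\rho/\|\rho\|$ forms a reachable frame. Therefore $\rho\in\mathcal A_w$, and so $q\in\mathcal A_w$. ∎

**Lemma B.4 (Conditioning preserves the degree).** *Let $\xi$ be a frame with law $\nu$, and let $w\le d$. For each $g\in\mathcal V_{\le w}$ there is a polynomial $P_g$ of weighted degree at most $w$ such that*
$$\langle g,R(\xi)\rangle=\int P_g\,R\,d\nu\qquad\text{for all polynomials }R\text{ of any degree}. \tag{5}$$
*The map $g\mapsto P_g$ is a linear contraction into $L^2(\nu)$.*

*Proof.* Apply Lemma B.3 to runs of $\mathrm{Expand}$ on the components of $g$. It shows that the elements $Q(\xi')$, with $\xi'$ a frame and $Q$ of weighted degree at most $w$, form a dense subspace of $\mathcal V_{\le w}$.

For such an element, merge $\xi$ with $\xi'$ and write $g=Q'(\xi,\eta)$, where $(\xi,\eta)$ is a frame. Define $P_g$ by integrating $Q'$ against the law of $\eta$. This does not raise the weighted degree, and Lemma B.2 gives (5).

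Identity (5) determines $P_g$ in $L^2(\nu)$, so the map is well defined and linear. Taking $R=P_g$ gives $\|P_g\|_{L^2(\nu)}\le\|g\|$. The map takes values in a finite-dimensional space, so it extends by continuity. ∎

**Proposition B.5.** *Let $u_t,g_t$ be norm-bounded sequences of payoffs of degree at most $d$, and let $\ell_t\to\infty$. Suppose that*
$$\lim\mathbb E[h_t^{\mathsf T}(\mathsf Hg_t)h_t]\ge0 \tag{6}$$
*for every sequence of polynomial vectors $h_t$ of bounded degree and bounded norm. Then*
$$\lim\mathrm{UB}_{\ell_t}(u_t)\le\lim\|u_t-g_t\|.$$

*Proof.* Write $u=\sum_a\phi_a(x_0)f_a$ and $g=\sum_a\phi_a(x_0)g_a$, with $f_a,g_a\in\mathcal V_{\le d-|a|}$. Fix $\eta>0$.

Apply Lemma B.3 to the runs that define $\mathrm{UB}_{\ell_t}(u_t)$, and merge frames. We get a reachable frame $\xi$ and a polynomial $R=\sum_a\phi_a(x_0)R_a$ of weighted degree at most $d$ with $\|u-R(x_0,\xi)\|\le\eta$. Using Lemma B.4 for this frame, define
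$$P=\sum_a\phi_a(x_0)\,P_{g_a}.$$
Its weighted degree is at most $d$.

*The polynomial $P$ is concave in $x_0$ everywhere.* Let $h$ be a fixed polynomial vector in $(x_0,\xi)$, and put $h_t=h(x_0,\xi_t)$. For each $a$, the average $\mathbb E_{x_0}[h^{\mathsf T}(\mathsf H\phi_a)h]$ is a polynomial in $\xi$. Applying (5) to these polynomials and summing over $a$ gives
$$\int h^{\mathsf T}(\mathsf HP)h\;d(\mu\otimes\nu)=\lim\mathbb E[h_t^{\mathsf T}(\mathsf Hg_t)h_t]\ge0 .$$
The measure $\mu\otimes\nu$ has finite exponential moments, so polynomials are dense in $L^4(\mu\otimes\nu)$. The inequality therefore holds for all bounded measurable $h$. Hence $\mathsf HP\succeq0$ almost everywhere. By continuity, this holds on the whole support $K\times K^r\times\mathbb R^s$.

*It is almost as close to $u$ as $g$ is.* The contraction of Lemma B.4 sends $R_a(\xi)$ to $R_a$. Together with Lemma B.2, this gives
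$$\|u-P(x_0,\xi)\|\le\eta+\|R-P\|_{L^2(\mu\otimes\nu)}\le\eta+\|R(x_0,\xi)-g\|\le2\eta+\|u-g\| .$$

*It can be expressed through the aggregates.* Keep $P$ fixed. Since $\xi$ is reachable, each of its diffuse elements of weight $w$ is a limit of polynomials of weighted degree at most $w$ in recorded items. Substitute such polynomials into $P$, accurately enough that $P(x_0,\xi)$ moves by at most $\eta$.

The result has weighted degree at most $d$ in $x_0$ and finitely many recorded items. It is concave in $x_0$ for all values of the blocks in $K$ and all real values of the aggregates, because $P$ is concave in $x_0$ for all real values of its last $s$ arguments. For most $t$, it is therefore feasible in (3). Hence
$$\lim\mathrm{UB}_{\ell_t}(u_t)\le\|u-g\|+3\eta .$$
Since $\eta$ was arbitrary, the claim follows. ∎

*Proof of Theorem 3.2.* The first two inequalities of Statement 1 were noted in Section 3. The remaining claims are invariant under scaling, so we may assume $\|u\|=1$.

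If Statement 1 fails, there are $\ell_t\ge t$, payoffs $u_t$ and choices of atoms with $\mathrm{UB}_{\ell_t}(u_t)>\mathrm{LB}_{\ell_t}(u_t)+\varepsilon$. Let $g_t$ be the minimizer in (2). It is the projection of $u_t$ onto a closed convex cone, so $\|g_t\|\le1$. Condition (6) holds because $\ell_t\to\infty$. This contradicts Proposition B.5.

If Statement 2 fails, there are payoffs $u_t$ with $\operatorname{dist}(u_t)>\varepsilon$ for which $\mathsf Hu_t\not\succeq0$ has probability below $1/t$. For $h_t$ of bounded degree and norm, Cauchy–Schwarz and Fact 1 give $\mathbb E[h_t^{\mathsf T}(\mathsf Hu_t)h_t]\ge-O(t^{-1/2})$. So (6) holds with $g_t=u_t$. Proposition B.5 yields $\lim\operatorname{dist}(u_t)\le\lim\mathrm{UB}_t(u_t)=0$, a contradiction. ∎

### B.2 Proofs of Theorem 3.3 and Corollary 5.1

For each nonzero payoff $u$, and for $\ell=1,2,\dots$, compute

- a number $\lambda$ with $\mathrm{LB}_\ell(u)-\varepsilon\|u\|/4\le\lambda\le\mathrm{LB}_\ell(u)$, and
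- a feasible $P$ in (3) whose value is at most $\mathrm{UB}_\ell(u)+\varepsilon\|u\|/4$.

Stop when the value of $P$ is at most $\lambda+\varepsilon\|u\|$, and output $u'=P(x_0,x_J,q(x))$. By Theorem 3.2, this happens no later than level $\ell_0(K,d,\varepsilon/2)$. On stopping, $\|u-u'\|\le\operatorname{dist}(u)+\varepsilon\|u\|$. Minkowski's inequality over the players gives the stated bound.

Each fixed level takes polynomial time, for the following reasons.

*The lower bound.* The moments of $\mu$ are rational, so (2) has rational data in a rational orthogonal basis. Its feasible cone contains a ball of inverse polynomial radius around $-|x_0|^2$. The ellipsoid method [10] therefore computes $\lambda$.

*The aggregates.* Choosing an atom means finding an opponent of nearly largest influence, or approximate top singular vectors of explicit matrices of size $n^{O(d)}$. The factor $\frac12$ in Definition 3.1 allows rational choices. The number of these steps is bounded.

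*The upper bound.* The objective in (3), once squared, is a rational quadratic function of boundedly many unknowns. It is obtained by expanding polynomials of degree at most $d$. The constraint is a first-order formula of bounded size. In fixed dimension, quantifier elimination and the computation of algebraic sample points take polynomial time [4]. Bisection on the objective value gives $P$.

For the certificate, note that $y^{\mathsf T}(\mathsf HP)y$ is nonnegative on the polyhedron $K\times K^J\times\mathbb R^s\times\mathbb R^k$. Stengle's Positivstellensatz [24] gives an identity of the stated form in these variables. Its degree is bounded in terms of $d$ and the numbers of variables and constraints [18]. Substituting $z=q(x)$ multiplies the degree by at most $d$. This proves Theorem 3.3.

For Statement 1 of Corollary 5.1, let $x_0$ be one of the variables and let $\mathsf H$ be the identity. On $\{-1,1\}^n$, regard polynomials as functions, so that the basis is $\phi_0=1$, $\phi_1(x)=x$.

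For Statement 2, let $x_0$ be the joint action, with the uniform law on its own fixed polytope. Let $u$ be the tuple of payoffs and $\mathsf H=-\mathbf{SJ}$. Replace the $\phi_a(x_0)$ by an orthonormal basis of such tuples, graded by degree. The coordinates of the parameter play the role of the opponents.

In both cases $\mathsf H$ is a fixed linear map acting only on $x_0$, so Section B.1 applies as written. The interior point for the ellipsoid method is the constant $1$ in the first case. In the second case, it is the game in which each payoff is minus the squared norm of the player's own action. ∎

### B.3 Proof of Theorem 4.1

The quartic
$$p(z)=1+z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2-4z_1z_2z_3$$
is nonnegative but not a sum of squares [6]. Choose three disjoint groups $B_1,B_2,B_3$ of $N=\lfloor(n-1)/3\rfloor$ opponents, and set $s_b=N^{-1/2}\sum_{j\in B_b}x_j$. For a constant $\lambda$ chosen below, let
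$$f=p(s/\lambda),\qquad u=-\tfrac12x_0^2f .$$
Give all other players payoff zero. This game is concave, and its norm is bounded as $n$ grows.

*A map to three variables.* Let $\omega_j$ be independent and uniform on $[-1,1]$. For $z\in\mathbb R^3$, put $\tau_j=z_b/\sqrt N$ if $j\in B_b$, and $\tau_j=0$ otherwise. Define
$$X_j=\omega_j+\tau_j(1-\omega_j^2),\qquad (Tg)(z)=\mathbb E\,g(X).$$
If $\deg g\le4$, then $Tg$ has degree at most $4$ in $z$.

For $1\le|a|\le4$, the polynomial $\mathbb E\phi_a(X_j)$ in $\tau_j$ vanishes at $\tau_j=0$. So for $|z|\le1$,
$$\sum_{|\alpha|\le4}(T\phi_\alpha)(z)^2\le(1+C/N)^{3N}\le e^{3C}.$$
By Cauchy–Schwarz,
$$\max_{|z|\le1}|Tg(z)|\le C\|g\|\qquad\text{whenever }\deg g\le4. \tag{7}$$

By the central limit theorem and the law of large numbers, with convergence of moments, $Tf$ converges to
$$p^*(z)=\mathbb E\,p\big((Z+2z/3)/\lambda\big),\qquad Z\sim N(0,I/3).$$
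As $\lambda\to\infty$, we have $p^*(3\lambda z/2)\to p(z)$. The SOS quartics form a closed cone, so we can fix $\lambda$ for which $p^*$ is not SOS. Let $\eta>0$ be its distance from that cone in the uniform norm on the unit ball.

*Transporting a certificate.* Suppose $u'$ has degree at most $6$, satisfies (1), and $\|u-u'\|\le1$. Put $g=-\partial_0^2u'(0,x)$. Then $\|g-f\|\le C\|u-u'\|$. Moreover, $g=\sigma_0+\sum_j(1-x_j^2)\sigma_j$ with sums of squares of degree at most $2\ell$. We have
$$1-X_j^2=(1-\omega_j^2)\big(1-2\tau_j\omega_j-\tau_j^2(1-\omega_j^2)\big).$$
Let
$$S(z)=\mathbb E\Big[\sigma_0(X)+\sum_j(1-\omega_j^2)\,\sigma_j(X)\Big].$$
This is an average of sums of squares in $z$. So $S=|h|^2$ for a polynomial vector $h$ of degree at most $\ell$. For $|z|\le\sqrt N$, we have
$$|Tg(z)-S(z)|\le3|z|\,S(z)/\sqrt N .$$

Let $R=\sqrt N/6$, and assume $1\le\ell^3\le R$. On the ball of radius $R$ we get $S\le2Tg\le CR^4$, by (7) and $\deg Tg\le4$. Hence $|h|\le CR^2$ there. On the unit ball, $S\le C$ and $|Tg-S|\le C/R$.

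Apply Bernstein's inequality three times, on nested intervals of a line through the origin, to each scalar projection of $h$. On the unit ball, the third derivative of $h$ along that line is at most $C(\ell/R)^3R^2=C\ell^3/R$. So $h$ is within $C\ell^3/R$ of its quadratic Taylor polynomial there. Consequently, $Tg$ is within $C\ell^3/R$ of an SOS quartic. Using (7) once more,
$$\eta\le o(1)+C\|u-u'\|+C\ell^3/R .$$
For small $c$, large $n$ and $\ell\le cn^{1/6}$, this forces $\|u-u'\|\ge c\|\mathscr G\|$. ∎

### B.4 Proof of Theorem 4.2

A single violation of monotonicity might be cheap to repair. We therefore encode Max-Cut with a large group of sign symmetries, which spreads one violation over many nearly orthogonal directions.

*The encoding.* Given an instance of (4), let $\Gamma$ be the Cartesian product of $(V,E)$ with a $4$-cycle. Each vertex $v\in V$ becomes a $4$-cycle. Each edge $vv'\in E$ becomes a band of four squares joining two such cycles. The graph $\Gamma$ is simple, has bounded degree, and has $N=4|V|+4|E|=\Theta(|E|)$ edges.

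Introduce a variable $y_i$ for each edge of $\Gamma$. In each band, give one square the sign $-1$ and the other three the sign $+1$. For a square $\kappa$ with sign $s_\kappa$ and edges $a,b,a',b'$, put
$$Q_\kappa(y)=y_ay_b+s_\kappa\,y_{a'}y_{b'},\qquad \Phi(y)=\sum_\kappa|Q_\kappa(y)| .$$

For $y\in\{\pm1\}^N$, we have $|Q_\kappa|=2$ if the product around the square equals $s_\kappa$, and $Q_\kappa=0$ otherwise. Let $\chi_v$ be the product of $y$ around the cycle of $v$. The four square products in the band of $vv'$ multiply to $\chi_v\chi_{v'}$, and the four joining edges belong only to that band. So we can satisfy all four squares if $\chi_v\ne\chi_{v'}$. Otherwise the maximum is three. Hence
$$\max_{y\in\{\pm1\}^N}\Phi(y)=6|E|+2\,\mathrm{maxcut}.$$

Take an explicit bounded-degree expander $\mathcal E$ on the $N$ indices [12]. Thus $\sum_{ij\in\mathcal E}(t_i-t_j)^2\ge\gamma\sum_i(t_i-\bar t)^2$ for all $t\in\mathbb R^N$, where $\bar t$ is the mean and $\gamma>0$ is a constant. Define $\lambda$ by $\lambda N=6|E|+2\theta+\delta_0|E|$. For a constant $W$ chosen below, let
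$$L(y,z)=\lambda|y|^2+\sum_\kappa z_\kappa Q_\kappa(y)+W\sum_{ij\in\mathcal E}\big(y_i^2+y_j^2+2z_{ij}y_iy_j\big).$$

The game $\mathscr G$ has one player for each variable. Player $y_i$ receives minus the sum of the monomials of $L$ that contain $y_i$. Each $z$-player receives the sum of the monomials that contain their variable. This game is concave and cubic, with $\|\mathscr G\|^2=O(N)$ and $\|\mathscr G\|_\infty=O(1)$.

The vector of the players' own gradients is $(-\nabla_yL,\nabla_zL)$, so $\mathbf{SJ}=\operatorname{diag}(-\nabla_y^2L,\,0)$. Hence $\mathscr G$ is monotone exactly when, for all $y\in\mathbb R^N$,
$$\min_zL(y,z)=\lambda|y|^2-\Phi(y)+W\sum_{ij\in\mathcal E}(|y_i|-|y_j|)^2\ \ge0 .$$

*Small cuts.* Suppose $\mathrm{maxcut}\le\theta$, and normalize $|y|^2=N$. Let $\bar t\le1$ be the mean of the $|y_i|$, let $\zeta\in\{\pm1\}^N$ be a vector of signs of $y$, and put $\Delta=|y-\bar t\zeta|$. Every variable lies in boundedly many squares, so
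$$\Phi(y)\le\Phi(\bar t\zeta)+C\sqrt N\Delta\le6|E|+2\theta+C\sqrt N\Delta .$$
Therefore
$$\min_zL\ge\delta_0|E|-C\sqrt N\Delta+W\gamma\Delta^2\ge\delta_0|E|-\frac{C^2N}{4W\gamma}.$$
This is nonnegative for a large enough constant $W$, so $\mathscr G$ is monotone.

*Large cuts.* Now choose $y^*\in\{\pm1\}^N$ with $\Phi(y^*)\ge\lambda N+\delta_0|E|$. Give the vertices of $\Gamma$ independent uniform signs, and let $y_i$ be $y_i^*$ times the signs of the two ends of edge $i$. This preserves every square product. Put $z_\kappa=-\operatorname{sign}Q_\kappa(y)$ and $z_{ij}=-y_iy_j$. Then $L(y,z)\le-\delta_0|E|$ always.

Since $\Gamma$ is simple, $\mathbb E[y_iy_j]=0$ for $i\ne j$. Each coordinate $z_e$ of $z$ is identically zero, or equals $-y_ay_b$ for a fixed pair $a\ne b$. In the latter case, $\mathbb E[z_ey_iy_j]\ne0$ requires the edges $a,b,i,j$ to cover every vertex an even number of times. This forces $i\neq j$, and both $i$ and $j$ must touch $a$ or $b$. So each $e$ admits $O(1)$ pairs $(i,j)$. Altogether, only $O(N)$ of the moments $\mathbb E[y_iy_j]$ and $\mathbb E[z_ey_iy_j]$ are nonzero, and each has absolute value at most $1$.

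For any game $\mathscr G'$ of degree at most $3$ on these players, let $u_i'$ be the payoff of player $y_i$, and define
$$\Lambda(\mathscr G')=\mathbb E\sum_{i,j}y_iy_j\,\partial_i\partial_ju_i'(0,z)=\sum_{i,j}\mathbb E[y_iy_j]\,\partial_i\partial_ju'_i(0)+\sum_{e,i,j}\mathbb E[z_ey_iy_j]\,\partial_e\partial_i\partial_ju'_i .$$
Each derivative on the right is a bounded multiple of a monomial coefficient of degree $2$ or $3$. For a cubic, that coefficient is a bounded multiple of the corresponding coefficient in the orthonormal Legendre basis, by parity. Each coefficient occurs boundedly often. Hence
$$|\Lambda(\mathscr G')|\le C\sqrt N\,\|\mathscr G'\|\qquad\text{and}\qquad|\Lambda(\mathscr G')|\le CN\,\|\mathscr G'\|_\infty .$$

Every monotone $\mathscr G'$ has $\Lambda(\mathscr G')\le0$, whereas $\Lambda(\mathscr G)=-2\,\mathbb EL\ge2\delta_0|E|$. By linearity, $\|\mathscr G-\mathscr G'\|=\Omega(\sqrt N)$ and $\|\mathscr G-\mathscr G'\|_\infty=\Omega(1)$. This proves Statement 1.

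For Statement 2, let player 1 control $y$ and player 2 control $z$. Let $\bar L$ be the mean of $L$ on the cube, and set $u_2=-u_1=L-\bar L$. This polynomial has $O(N)$ nonzero Legendre coefficients, all bounded, so $\|\mathscr G\|^2=O(N)$. The game is concave exactly when $L$ is convex in $y$, which holds for small cuts. For large cuts, use $\Lambda$ with every $u_i'$ replaced by the payoff of player 1. This functional is nonpositive on concave games, and the same estimates apply. ∎

### B.5 Proof of Theorem 5.2

Normalize $\|\mathscr G\|_\infty=1$. In both cases, the SDP minimizes $\|\mathscr G-\mathscr G^*\|_\infty$ subject to the matrix inequality at a finite set of profiles. It is a relaxation, and its solution satisfies $\|\mathscr G^*\|_\infty\le2$. It remains to move $\mathscr G^*$ into the class by changing each coefficient by $O(1/\ell)$.

*Concave games.* Use the profiles whose coordinates are multiples of $1/\ell$ and sum to at most $2(\ell+k)$. There are $n^{O(\ell^2)}$ of them. Let $g$ be a payoff of $\mathscr G^*$, and put $D=d-2$.

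Let $v$ be a profile with coordinate sum $|v|_1\le\ell+k$. Round its coordinates independently to adjacent multiples of $1/\ell$, so that the result $X$ has mean $v$. Then $\operatorname{Var}X_j\le v_j/\ell$. For integers $1\le m\le2d$,
$$\mathbb EX_j^m\le v_j,\qquad|\mathbb EX_j^m-v_j^m|\le Cv_j/\ell .$$
Summing over monomials gives
$$\|\mathbb E\,\mathsf Hg(X)-\mathsf Hg(v)\|_{\rm op}\le\frac C\ell(1+|v|_1)^D,\qquad\mathbb E\|\mathsf Hg(X)\|_{\rm op}^2\le C(1+|v|_1)^{2D}.$$
By Chebyshev's inequality, $X$ lies in the chosen set except with probability $C/\ell^2$. Cauchy–Schwarz then yields
$$\mathsf Hg(v)\succeq-\frac C\ell(1+|v|_1)^D\,I. \tag{8}$$

Let $S(x)$ be the sum of the opponents' coordinates, and let $g_w$ be the homogeneous part of $g$ of degree $w$. Define
$$\tilde g=\sum_{w=0}^d(1+S/\ell)^{d-w}g_w=(1+S/\ell)^d\,g(v),\qquad v=\frac{(x_0,x)}{1+S/\ell}.$$
Then $\deg\tilde g\le d$ and $\|\tilde g-g\|_\infty\le C/\ell$. We have $|v|_1\le\ell+k$, and $S$ does not involve $x_0$. So (8) gives
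$$\mathsf H\tilde g=(1+S/\ell)^D(\mathsf Hg)(v)\succeq-\frac{C'}\ell(1+S)^D\,I .$$
The payoff $\tilde g-\frac{C'}\ell|x_0|^2(1+S)^D$ is therefore concave in $x_0$. It has degree at most $d$, and its coefficients differ from those of $g$ by $O(1/\ell)$.

*Monotone cubic games.* Use the profiles in $\{0,1\}^n$ with at most $\ell$ ones. For $\mathscr G^*$, write $-\mathbf{SJ}(x)=A_0+\sum_jx_jA_j$.

Fix $y\in\mathbb R^n$ and put $a_j=y^{\mathsf T}A_jy$. Then $a_0\ge0$. The set $B=\{j\ge1 : a_j<-a_0/\ell\}$ has fewer than $\ell$ elements, since any $\ell$ of them would violate a constraint. Hence, for $x\in[0,1]^n$,
$$a_0+\sum_jx_j(a_j+a_0/\ell)\ge a_0+\sum_{j\in B}a_j\ge0 .$$
Thus $-\mathbf{SJ}(x)+\ell^{-1}(\mathbf 1^{\mathsf T}x)A_0\succeq0$ on the cube.

The added term comes from a game. The map
$$F(x)=(\mathbf 1^{\mathsf T}x)A_0x-\tfrac12(x^{\mathsf T}A_0x)\mathbf 1$$
has Jacobian $(\mathbf 1^{\mathsf T}x)A_0+A_0x\mathbf 1^{\mathsf T}-\mathbf 1x^{\mathsf T}A_0$, whose symmetric part is $(\mathbf 1^{\mathsf T}x)A_0$. From the payoff of each player $i$, subtract $\ell^{-1}$ times the antiderivative of $F_i$ in $x_i$ that vanishes at $x_i=0$. The resulting game is monotone and has degree at most $3$. The entries of $A_0$ are bounded, so each coefficient changes by $O(1/\ell)$. ∎
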